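# Projective Clustering in Linear Time with Polynomial Dependence on the Density

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Procopiuc, Jones, Agarwal and Murali showed how to approximate an optimal α-dense projective cluster of n points in ℝᵈ, at the price of doubling its width. Their analysis assumes that the optimum does not improve when the density threshold α is lowered. The best running time we know of is O(nd^{1+k}), where k = log α / log β and β is the trade-off between points and dimensions. Under the same assumption, we obtain the same guarantee in time O(nd/α^{O(1)}) for every fixed β < 1. The exponent of 1/α is at most 14 when β ≤ 1/2. For fixed α and β the time is O(nd). If the optimal cluster is only assumed to be β-balanced, we lower the exponent of d to 1 + ⌊k⌋ for fixed α and β and n ≥ log d. We also prove that reducing the factor 2 in the width is NP-hard, and so is dropping the assumption altogether.

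## 1. PROJECTIVE CLUSTERING

A group of high-dimensional points may agree closely on some coordinates and be scattered on the others. Projective clustering looks for such groups together with their coordinates. Early methods, such as PROCLUS [1], came without quality guarantees.

Procopiuc et al. [11] turned the task into an optimization problem. A cluster must contain an α fraction of the points and have width at most w in each of its *bounded* dimensions. One more bounded dimension is worth as much as a factor 1/β in size. Their main theorem states that, for 1/(4d) ≤ β < 1/2, the algorithm DOC finds with probability 1/2 an α-dense cluster of width 2w whose quality is at least the optimum. For fixed α and β it takes time

$$O\big(nd^{\,1+\log(2/\alpha)/\log(1/(2\beta))}\big).$$

The proof uses a hypothesis, labelled (∗) in their Lemma 1, that no sparser cluster beats the best α-dense one.

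Yiu and Mamoulis [12] replaced the inner sampling loop of DOC by a branch-and-bound search over itemsets. Olson and Lyons [10] (see also [9]) used smaller samples and obtained time O(nd^{1+k}), where k = log α / log β. This is the best earlier bound we are aware of. Since dᵏ = (1/α)^{log d / log(1/β)}, it is not linear in the input size, and it is not polynomial in d and 1/α together.

**Our Contributions.** Fix any 0 < β < 1, and let c = 1/(1−β).

- Under (∗), we obtain the guarantee of DOC in time **O(nd/αˣ)**, where x depends only on β (Theorem 1). We have x ≤ 14 for all β ≤ 1/2, and x = O(c log 2c) in general. The time is linear for fixed α and polynomial for every α.
- When there is no density threshold, we give a deterministic algorithm with the same width and quality guarantee. It takes time O(n^{c+2}d) on every input (Theorem 2).
- The earlier analyses use (∗) only to show that the optimal cluster is *β-balanced*. Under this weaker condition, and for fixed α, we obtain time O((n + log d)d^{1+⌊k⌋}) (Theorem 3). This lowers the exponent of d whenever k is not an integer.
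- Unless NP = RP, the factor 2 cannot be reduced, and some hypothesis is needed. Unless CLIQUE has a randomized fixed-parameter algorithm, balance alone does not suffice for Theorem 1, and x cannot stay bounded as β → 1 (Theorem 4).

For the values α = 0.1 and β = 0.25 used in [11], the exponent of d is about 5.32 for DOC and 2.66 in [10]. It is 2 in Theorem 3 and 1 in Theorem 1.

Hypothesis (∗) is a real restriction. It forces the optimal cluster to have only O(log n) unbounded dimensions, and Theorem 1 exploits this. Theorem 3 allows any number of them. All our results are asymptotic, and we report no experiments.

**Reweighting versus guessing.** The earlier algorithms wait for a sample of Θ(log d) points that falls entirely inside the cluster. We draw many samples of constant size and combine them in a search tree that reweights them. The size of the tree is bounded in the spirit of Shearer's lemma [2] and the Friedgut–Kahn theorem [5]. Algorithmic forms of those bounds are due to Marx [7], Grohe and Marx [6], and Ngo et al. [8], and concern a prescribed pattern of sets. Here the pattern is unknown, and the overhead must be singly exponential in the size of the set sought. To achieve this we adapt the classical analysis of iterative reweighting, as used by Clarkson [3].

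Section 2 gives the definitions. Section 3 presents and analyzes the algorithms. Section 4 contains the lower bounds, and Section 5 concludes.

## 2. OPTIMAL PROJECTIVE CLUSTERS

Let S be a set of n ≥ 2 points in ℝᵈ, and let 0 < α, β < 1.

DEFINITION 1. *A* projective cluster of width w *is a pair (C, D), with ∅ ≠ C ⊆ S and D ⊆ [d], such that |pᵢ − qᵢ| ≤ w for all p, q ∈ C and i ∈ D. Its set of* unbounded *dimensions is U = [d]∖D. The cluster is* α-dense *if |C| ≥ αn. It is* β-balanced *if, for each i ∈ U, every interval of length w contains the ith coordinate of at most β|C| points of C.*

In [11] the set D is also required to be maximal. This can be arranged in O(nd) time and only improves the cluster. For a *seed* p ∈ S, let B_{p,D} be the box of all q with |qᵢ − pᵢ| ≤ w for every i ∈ D. Then (S ∩ B_{p,D}, D) has width 2w. If (C, D) has width w and p ∈ C, then C ⊆ B_{p,D}.

The quality of a cluster is μ(|C|, |D|), where μ is strictly increasing and satisfies μ(a, b) = μ(βa, b+1). Since μ(a, b) = μ(aβ^{−b}, 0), every such measure orders clusters in the same way as the *score*

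$$|C|\,\beta^{|U|}.$$

DEFINITION 2. *An* optimal *cluster has the largest score among the α-dense clusters of width w. A* ρ-approximate solution *is an α-dense cluster of width ρw with at least this score.*

In these terms, the hypothesis of [11] reads as follows.

> (∗) An optimal cluster has the largest score among all clusters of width w, dense or not.

It holds automatically when α ≤ 1/n. We count arithmetic operations at unit cost. Hidden constants may depend on β, and depend on α only where α is said to be fixed.

## 3. APPROXIMATING AN OPTIMAL CLUSTER IN LINEAR TIME

Let (C\*, D\*) be optimal, with unbounded set U\*. It suffices to find U\* and a seed in C\*. For a tuple X of points, let

$$E(X)=\{\,i : \max_{q\in X}q_i-\min_{q\in X}q_i>w\,\}.$$

Testing dimensions by the range of a sample is an idea of [10]. If X is drawn from C\*, then E(X) lies in U\* and is likely to contain any given element of it. This suggests the following notion.

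DEFINITION 3. *Let E₁, …, E_N ⊆ [d], 0 < m ≤ N and γ > 1. A set U is* (m, γ)-supported *if there is G ⊆ [N], with |G| ≥ m, such that*

*(a) Eⱼ ⊆ U for all j ∈ G;*

*(b) each i ∈ U belongs to Eⱼ for at least |G|/γ indices j ∈ G.*

The procedure LIST in Figure 1 finds all small supported sets without knowing G. It decides the dimensions one at a time. Rejecting i deletes the sets that contain i. Accepting i increases their weights.

```
LIST(E_1, ..., E_N; m, γ, u)
  A node stores a set Y, weights ω_1, ..., ω_N and a number Λ.
  The root has Y = ∅, all ω_j = 1, and Λ = 1.
  for i = 1 to d, for each node at depth i−1
      W = sum of all ω_j;   y = (sum of the ω_j with i ∈ E_j)/W;
      left child:  set ω_j = 0 whenever i ∈ E_j;
      right child (only if y > 0):  λ = ⌈1/(γy)⌉;  add i to Y;
          multiply Λ, and every ω_j with i ∈ E_j, by λ;
      discard a child if it has |Y| > u or total weight < m·Λ^(1/γ);
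  return the sets Y of the nodes at depth d.
```
**Figure 1: Listing supported sets.**

LIST may return too many candidates for us to scan the data for each of them. We therefore first use one sample to guess a large part V of U\*. The remainder is so small that a candidate can be evaluated by summing over its subsets. Let r be the least positive integer such that

$$r\beta^{r-1}\le\min\{\tfrac15,\ \tfrac13\ln(1/\beta)\}. \tag{1}$$

For β ≤ 1/2 we have r ≤ 6. In general r = O(c log 2c), because ln(1/β) ≥ 1/c. Figure 2 gives the algorithm. All points are sampled uniformly and independently from S.

```
LISTDOC(S, α, β)
  s = log_{1/β} n;   N = ⌈480·α^(−r)·ln(20(s+1))⌉;
  m = α^r·N/2;       u = ⌊(ln n)/2⌋;
  Draw r-tuples X_1, ..., X_N.
  repeat ⌈6·α^(−r)⌉ times
      Draw an r-tuple X;  p = its first point;  V = E(X);
      for each Y in LIST(E(X_1)\V, ..., E(X_N)\V; m, 4/3, u)
          D = [d] \ (V ∪ Y);  compute |S ∩ B_{p,D}|;
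  return the best α-dense cluster (S ∩ B_{p,D}, D) examined, if any.
```
**Figure 2: The main algorithm.**

### 3.1 Correctness and running time

The first assertion of the next lemma is Lemma 1 of [11].

LEMMA 1. *Under (∗), an optimal cluster is β-balanced and has at most log_{1/β} n unbounded dimensions.*

PROOF. Suppose that more than β|C\*| points of C\* lie in an interval of length w along some i ∈ U\*. These points, with the dimensions D\* ∪ {i}, have a larger score, contrary to (∗). Next, a single point with D = [d] has score 1. So (∗) gives $n\beta^{|U^*|}\ge 1$. □

LEMMA 2. *LIST returns every (m, γ)-supported set U with |U| ≤ u. This holds for any choice of the multipliers λ ≥ 1.*

PROOF. Take G as in Definition 3, and follow the path that goes right exactly at the elements of U. We claim that along this path

$$\prod_{j\in G}\omega_j\ \ge\ \Lambda^{|G|/\gamma}.$$

This holds at the root. By (a), a left step changes no weight in G. At a right step, (b) shows that y > 0 and that the product is multiplied by at least λ^{|G|/γ}. This proves the claim. By the inequality of arithmetic and geometric means, the total weight is at least |G|Λ^{1/γ} ≥ mΛ^{1/γ}. Also Y ⊆ U, so no node of the path is discarded. □

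LEMMA 3. *LIST keeps at most L = eᵘ(N/m)^γ nodes at each depth. It runs in time O(Nd + dL·min{N, 2ᵘ}).*

PROOF. Give a node of total weight W the potential

$$\Phi=\frac{W^\gamma}{\Lambda\,e^{|Y|}}.$$

We show that the potentials of the children sum to at most Φ. If y = 0, the only child has potential Φ. Otherwise put z = γy, so that λ = ⌈1/z⌉. The sum of the two potentials, divided by Φ, is

$$(1-y)^\gamma+\frac{(1+(\lambda-1)y)^\gamma}{e\lambda}\ \le\ h(z):=e^{-z}+\frac{e^{(\lambda-1)z-1}}{\lambda}.$$

If λ = 1, then z ≥ 1 and h(z) ≤ 2/e. If λ ≥ 2, then z lies between 1/λ and 1/(λ−1). For fixed λ the function h is convex, and eᵗ ≥ 1 + t gives

$$h\Big(\frac1\lambda\Big)=e^{-1/\lambda}\Big(1+\frac1\lambda\Big)\le1,\qquad h\Big(\frac1{\lambda-1}\Big)=e^{-1/(\lambda-1)}+\frac1\lambda\le1.$$

Hence h(z) ≤ 1, and the potentials at any depth sum to at most N^γ. A node that is kept has potential at least m^γ/eᵘ. This proves the first assertion.

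For the second, store the indicator vectors of the Eⱼ in a binary trie, with a count at each trie node. This takes O(Nd) time. Consider a search node at depth i. The weight ωⱼ depends only on Eⱼ ∩ [i], and is zero unless this set lies in Y. So the weights are represented by at most min{N, 2ᵘ} trie nodes of depth i, with one weight for each. We compute W, y and both children in one pass over them. □

The numbers involved are small. A right step multiplies W by less than 2, and Λ ≤ (W/m)^γ at a node that is kept. In LISTDOC the weights and Λ are therefore integers of O(u + log N) bits.

LEMMA 4. *Let (C, D) be an α-dense, β-balanced cluster of width w whose unbounded set U has size at most s. Let r be any positive integer.*

*(i) If X is a random r-tuple from C, then E(X) ⊆ U, and Pr{i ∉ E(X)} ≤ rβ^{r−1} for each i ∈ U.*

*(ii) Let (5/4)rβ^{r−1} ≤ b < 1 and N ≥ 120 ln(20(s+1))/(bαʳ). Draw r-tuples X₁, …, X_N from S. With probability at least 19/20, U is (αʳN/2, 1/(1−b))-supported by the sets E(Xⱼ).*

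PROOF. (i) The inclusion holds because C has width w along D. If i ∉ E(X), then for one of the r points q of X, the other r − 1 have their ith coordinates in [qᵢ, qᵢ + w]. By balance, this has probability at most β^{r−1} for each position of q in the tuple.

(ii) Let G = {j : Xⱼ ⊆ C}. By the Chernoff bound, |G| < αʳN/2 with probability at most exp(−αʳN/8). Now condition on any G with |G| ≥ αʳN/2. The tuples indexed by G are independent random tuples from C. Each of their sets misses a given i ∈ U with probability at most 4b/5. By the Chernoff bound, more than b|G| of them miss i with probability at most

$$\exp(-b|G|/60)\le\exp(-b\alpha^rN/120).$$

The total failure probability is at most (s+1) exp(−bαʳN/120) ≤ 1/20. □

LEMMA 5. *Let (C, D) be an α-dense, β-balanced cluster of width w with at most log_{1/β} n unbounded dimensions. With probability at least 4/5, LISTDOC examines D with a seed p ∈ C.*

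PROOF. Let U = [d]∖D. By (1) and Lemma 4(ii) with b = 1/4, the set U is (m, 4/3)-supported by the E(Xⱼ) with probability at least 19/20. In that case, for every V, the set U∖V is (m, 4/3)-supported by the sets E(Xⱼ)∖V.

Call a round *good* if X ⊆ C and |U∖V| ≤ u. Given X ⊆ C, Lemma 4(i) and (1) bound the expectation of |U∖V| by |U| ln(1/β)/3 ≤ (ln n)/3. By Markov's inequality, this size exceeds (ln n)/2 with probability at most 2/3. Each round is thus good with probability at least αʳ/3. The probability that no round is good is at most e^{−2}.

In a good round p ∈ C and V ⊆ U. If U is supported, Lemma 2 shows that Y = U∖V is listed, so D is examined. Finally, 1/20 + e^{−2} < 1/5. □

By Lemmas 1 and 5, with probability at least 4/5 the algorithm examines a cluster of width 2w that has dimensions D\* and contains C\*. This cluster is α-dense and has at least the optimal score. Together with the time analysis below, this gives our main result.

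THEOREM 1. *Let 0 < α, β < 1, let r be defined by (1), and assume (∗). With probability at least 4/5, LISTDOC returns a 2-approximate solution. It runs in time*

$$O\big(nd\,\alpha^{-7r/3}\big).$$

*For all β ≤ 1/2 this is O(nd/α¹⁴), with an absolute hidden constant.*

**Running time.** Computing the sets E(Xⱼ) takes O(rNd) time. In each round we build a trie, with counts, of the sets

$$F_q=\{i\notin V:|q_i-p_i|>w\},\qquad q\in S.$$

This takes O(nd) time. For a candidate Y, the size of S ∩ B_{p,D} is the number of q with F_q ⊆ Y. We find it by visiting at most 2ᵘ trie nodes at each depth. By Lemma 3, there are L = O(eᵘα^{−4r/3}) candidates, and the whole round costs

$$O\big(nd+Nd+(2e)^u\alpha^{-4r/3}d\big).$$

Now (2e)ᵘ ≤ e^{2u} ≤ n and N = O(nα^{−r}). So a round costs O(ndα^{−4r/3}), and there are O(α^{−r}) rounds. One last scan produces the points of the best cluster. When β ≤ 1/2 we have r ≤ 6 and s ≤ log₂ n, so all constants are absolute. □

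### 3.2 Removing the density threshold

If the output need not be dense, LIST can be applied to the data directly. Fix a seed p, and let

$$E_q=\{i:|q_i-p_i|>w\},\qquad C_p(U)=\{q\in S:E_q\subseteq U\}=S\cap B_{p,[d]\setminus U}.$$

LEMMA 6. *If U maximizes |C_p(U)|β^{|U|}, then U is (β^{−|U|}, c)-supported by the sets E_q.*

PROOF. Take G = C_p(U). Since p ∈ C_p(∅), comparison with the empty set gives |G| ≥ β^{−|U|}. For i ∈ U, comparison with U∖{i} gives |C_p(U∖{i})| ≤ β|G|. Hence i ∈ E_q for at least (1−β)|G| = |G|/c points q ∈ G. □

For every p ∈ S and every integer 0 ≤ u ≤ log_{1/β} n, run LIST on the sets E_q with m = β^{−u} and γ = c. Evaluate each candidate by a scan, and return the best. By Lemmas 2 and 6, this finds the best box around every seed. One of these boxes is at least as good as the best cluster of width w.

By Lemma 3, one call has L = nᶜ(eβᶜ)ᵘ. Since eβᶜ < 1, these bounds sum to O(nᶜ) over u. Each seed thus costs O(n^{c+1}d), and we obtain the following.

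THEOREM 2. *Fix 0 < β < 1. For every input, a cluster of width 2w whose quality is at least that of every cluster of width w can be computed deterministically in time O(n^{2+1/(1−β)}d). No density is guaranteed for this cluster.*

### 3.3 Assuming only balance

We now drop (∗), fix α and β, and aim at the best α-dense β-balanced cluster (C, D) of width w. Recall that k = log α / log β. In place of (1), put

$$b=\tfrac54r\beta^{r-1},\qquad \theta=4b\ln(2e/b),$$

and choose a constant r so large that b ≤ 1/4 and θ^{⌊k⌋+1} < αʳ/2. This is possible because θ = O(r²βʳ) and β^{⌊k⌋+1} < α.

Draw N = O(log 2d) tuples as in Lemma 4(ii), with s = d. Run LIST on the sets E(Xⱼ), with m = αʳN/2, γ = 1/(1−b) and u = d, but change the multipliers. Call a node *special* if y ≥ 1 − θ. Use λ = 1 at special nodes and λ = ⌈1/(by)⌉ elsewhere.

LEMMA 7. *The modified procedure keeps O(d^{⌊k⌋}) nodes at each depth.*

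PROOF. Let g = W/Λ^{1−b}. This equals N at the root and is at least m at every node that is kept. A left step multiplies g by 1 − y. At a node that is not special, a right step multiplies g by

$$\lambda^b\Big(\frac{1-y}{\lambda}+y\Big)\le\Big(\frac{2}{by}\Big)^b(1+b)\,y\le e^{\theta/4}y^{3/4}\le\sqrt y,$$

where the last step uses y < 1 − θ ≤ e^{−θ}. Since (1−y)² + y ≤ 1, the values of g² at the children of such a node sum to at most its own.

At a special node, the right step preserves g and the left step multiplies it by at most θ. No step increases g. So the path to a node that is kept has at most ⌊k⌋ special left steps.

There are O(d^{⌊k⌋}) choices for the set of depths of these steps. Fixing this set leaves at most one child at each special node. In the remaining tree, the values of g² at each depth sum to at most N². That tree therefore has at most (N/m)² = O(1) nodes at each depth. □

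The search takes O(Nd^{1+⌊k⌋}) time. By Lemmas 2 and 4, it lists [d]∖D with probability at least 19/20. We draw ⌈2/α⌉ seeds, one of which lies in C with probability at least 1 − e^{−2}. We evaluate every candidate with every seed by a scan, and return the best α-dense cluster found.

THEOREM 3. *Fix 0 < α, β < 1, and suppose that an α-dense β-balanced cluster of width w exists. With probability at least 4/5, and in time O((n + log d)d^{1+⌊k⌋}), one can find an α-dense cluster of width 2w that is at least as good as every such cluster. If some optimal cluster is β-balanced, this is a 2-approximate solution.*

## 4. LIMITS ON FURTHER IMPROVEMENT

Throughout this section w = 1. Given sets E₁, …, E_n ⊆ [d] and ρ ≥ 1, define their *point set* as follows. Point j has ith coordinate (ρ+2)j if i ∈ Eⱼ, and j/n otherwise. Let n(D) be the number of sets Eⱼ disjoint from D. The corresponding points form a cluster of width 1 with dimensions D. Conversely, a cluster (C, D) of width ρ with |C| ≥ 2 contains only such points. A single point has score at most 1.

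We also use a consequence of Hoeffding's inequality. In at least 2(d+1)/ζ² independent trials, the frequencies of any 2ᵈ given events are all within ζ of their probabilities, with probability at least 9/10.

A *fixed-parameter algorithm for CLIQUE* decides whether a graph H has a K-clique in time f(K)|H|^{O(1)}. This problem is W[1]-complete [4].

THEOREM 4. *Consider algorithms that return a ρ-approximate solution with probability at least 1/2, for a fixed ρ ≥ 1 and rational α, β ∈ (0,1).*

*(a) Fix α and β, and let ρ < 2. A polynomial-time algorithm for the inputs satisfying (∗) implies NP = RP.*

*(b) Fix α and β. A polynomial-time algorithm for all inputs implies NP = RP.*

*(c) Fix β. An f(α)(nd)^{O(1)}-time algorithm for the inputs with a β-balanced optimal cluster gives a randomized fixed-parameter algorithm for CLIQUE.*

*(d) So does an f(β)(nd/α)^{O(1)}-time algorithm, with exponent independent of β, for all β and all inputs satisfying (∗).*

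PROOF. (a) Add isolated vertices to a graph until they form at least an α fraction of its n vertices. Choose T = O(log n) with nβᵀ < 1. Make a point for each vertex. For each edge make T coordinates, in which its ends have the values −1 and 1 and all other points have 0. One more coordinate, with values j/n, makes the points distinct.

An independent set C is a cluster of width 1 and score |C|. A cluster of width less than 2 that contains an edge has score at most nβᵀ < 1. So (∗) holds, and every ρ-approximate solution is a maximum independent set.

(b) Let H have more than K ≥ 3 vertices and M edges. Choose n = O(M + K²) so that $z=\lceil\alpha n\rceil-\binom K2$ satisfies 0 ≤ z ≤ n − M. Give each vertex a block of T coordinates, with T as in (a). For each edge take the union of the blocks of its ends. Add z empty sets and n − M − z copies of [d], and form the point set.

A K-clique gives an α-dense cluster with KT unbounded dimensions. Any cluster with at least its score has fewer than (K+1)T unbounded dimensions, and hence at most K wholly unbounded blocks. If it has width ρ and is α-dense, it contains at least $\binom K2$ edges on these blocks. It therefore reveals a K-clique.

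(c) Let H have vertex set [d], and let 2 ≤ K ≤ d. Write e(D) for the number of edges inside D, and put

$$P(D)=e(D)-(K+1)(|D|-K)^2 .$$

This integer is at most $\binom K2$, with equality exactly for K-cliques. Regard P as a multilinear quadratic polynomial in the indicator vector of D. Choose a positive integer B = d^{O(1)} with |P| ≤ B/2 on [−c, c]ᵈ.

Draw a set E by including each i independently with probability 1/c. Let ψᵢ = 1 − c if i ∈ E, and ψᵢ = 1 otherwise. Keep E with probability (B + P(ψ))/(2B). Given E ∩ D = ∅, the ψᵢ are independent, with mean 1 on D and 0 elsewhere. Hence

$$\Pr\{E\text{ is kept and }E\cap D=\emptyset\}=\beta^{|D|}\,\frac{B+P(D)}{2B}.$$

Set α = βᴷ and ζ = αβ/32. Make M = ⌈8B²(d+1)/ζ²⌉ draws, and form the point set of the sets kept. Put ν(D) = 2B·n(D)/M. With probability at least 9/10,

$$\big|\nu(D)-\beta^{|D|}(B+P(D))\big|\le\zeta\quad\text{for all }D.$$

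Assume this. Then n ≥ M/5 > 1/(αβ), so α-dense clusters have more than 1/β points.

Call D *relevant* if n(D) ≥ αn or |D| ≤ K+1. In the first case 2Bβ^{|D|} ≥ αB/2 − 2ζ, so β^{|D|} ≥ α/8. In both cases ν(D)β^{−|D|} is within 1/4 of B + P(D). A K-clique D therefore has a larger value of n(D)β^{−|D|} than any relevant set that is not a K-clique.

Comparison with ∅ shows that the cluster of D is α-dense. Comparison with D ∪ {i}, for i ∉ D, gives n(D ∪ {i}) < βn(D). A unit interval along i contains either at most one point or only points whose sets miss i, so the cluster is β-balanced. Thus, if H has a K-clique, the optimal clusters are β-balanced, and the dimensions of every ρ-approximate solution form a K-clique. We can check the output and repeat.

(d) Let K ≥ 3, and choose β so that 2c = K + 1/2. Put $\phi(t)=\binom t2\beta^t$. For t ≥ 3, the ratio φ(t)/φ(t−1) = tβ/(t−2) is above 1 if t < 2c and below 1 if t > 2c. So φ has its unique maximum at K.

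Form the point set of R copies of each edge of H, where Rφ(K) > 1. Let α = 1/n, so that (∗) holds. A cluster of width ρ with at least two points has score at most R·e(U)β^{|U|}. This is at most Rφ(K), with equality only if U is a K-clique. A K-clique attains this score, so any ρ-approximate solution reveals one if it exists. □

Part (b) shows that the main theorem of [11] needs a hypothesis such as (∗), although its statement does not repeat it.

Finally, the exponent O(c log 2c) has the right order as β → 1 for any algorithm that enumerates clusters as in Lemma 5. This needs no complexity assumption.

PROPOSITION 1. *Fix β ≥ 1/2. Suppose an algorithm runs in time O(nd/αˣ). Suppose that, on inputs satisfying (∗), it generates the set D of each cluster described in Lemma 5 with probability at least 1/2. Then x ≥ (c/4)(log₂⌊c⌋ − 8).*

PROOF. Let d = ⌊c⌋K, ζ = (1 − √β)β^{2d} and n = ⌈2(d+1)/ζ²⌉. Draw n sets, omitting each element independently with probability β². With positive probability,

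$$\beta^{1/2}\le\frac{n(D)}{n\beta^{2|D|}}\le\beta^{-1/2}\quad\text{for all }D.$$

Fix such sets and form their point set. Then 1 ≤ n(D ∪ {i}) ≤ βn(D) whenever i ∉ D. It follows that the cluster of every D is β-balanced, that d ≤ log_{1/β} n, and that (S, ∅) has the largest score. In particular (∗) holds.

For α = β^{2K+1}, every D of size K gives an α-dense cluster. There are at least ⌊c⌋ᴷ such sets. Since β^{−c} ≤ 4, we have nd = O(K²·256ᴷ) and 1/α = O(16^{K/c}). Letting K grow gives log₂⌊c⌋ ≤ 8 + 4x/c. □

## 5. CONCLUSIONS

Under the hypothesis used to analyze DOC, and for every fixed β < 1, an optimal projective cluster can be 2-approximated in time linear in the input size and polynomial in 1/α. The main tool is a deterministic procedure that lists all small sets that are evenly covered by many of the input sets they contain.

We have not optimized the exponent 14, and a practical method would need a much smaller one. It also remains open whether the exponent 1 + ⌊k⌋ of Theorem 3 is the best possible when only balance is assumed.
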